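\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{Exa}{Example}[section]
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tx}{\mathcal{T}_{\mathbf x}}
\newcommand{\Txl}{\mathcal{T}_{\mathbf x\lambda}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\Sr}{\mathcal{S}_{\rho}}
\newcommand{\Sx}{\mathcal{S}_{\mathbf x}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ut}{\widetilde{\mathcal{U}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\bar{\mathbf y}}
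\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Kernel Conjugate Gradient Methods with Random Projections\\ of Any Dimension: Optimal Rates at Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Cevher proved that kernel conjugate gradient methods (KCGM) keep their optimal learning rates under a random projection whose dimension is at least the effective dimension $N$ of the problem. We remove the requirement on the dimension by using the projection to deflate the normal equation. Under the same assumptions and the same kind of stopping rule, a Gaussian sketch of any dimension $m_0$ gives the same rates, and the iteration stops within $O(\min\{1+(N/m_0)^{1/(2\gamma)},N^{1/(1+2\gamma)}\})$ steps, where $\gamma$ is the capacity exponent. We also prove that no algorithm has a better trade-off. Among all randomized algorithms that compute $m$ products with the kernel matrix in $t$ adaptive rounds, with $t$ above a constant, the minimax $L^2$ error for regularity $\zeta$ with $2\zeta+\gamma>1$ has the exact order $(n^{-1/(2\zeta+\gamma)}+t^{-2}m^{-1/\gamma})^{\zeta}$. The analogous result holds in stronger norms.
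\end{abstract}

\section{Introduction}

Let $H$ be a separable Hilbert space and let $(x_i,y_i)_{i=1}^n$ be independent draws from an unknown distribution $\rho$ on $H\times\R$. The task is to use this sample to approach
\[
\inf_{\omega\in H}\int_{H\times\R}(\la\omega,x\ra-y)^2\,d\rho(x,y).
\]
Kernel regression is the case where $x$ is the feature vector of an input.

Lin and Cevher \cite{LC} restrict the empirical problem to a random subspace of $H$, apply a conjugate gradient method to its normal equation, and stop when the residual is small. Let $\zeta$ be the regularity of the target and $\gamma$ the capacity exponent. Suppose for this discussion that $2\zeta+\gamma>1$, and put
\[
\lambda=n^{-\frac1{2\zeta+\gamma}},\qquad N=\lambda^{-\gamma}.
\]
Their main result \cite[Theorem 3.1]{LC} bounds the $L^2$ error by the optimal order $\lambda^\zeta$. It requires that the projection $P$ onto the subspace satisfy $\|(I-P)\T^{1/2}\|^2\lesssim\lambda^{1\vee\zeta}$, where $\T$ is the covariance operator. When the eigenvalues of $\T$ decay like $i^{-1/\gamma}$, this forces the subspace to have dimension at least of order $N^{1\vee\zeta}$. Each dimension of a sketch costs one product of the kernel matrix with a vector. Smaller subspaces are not covered, and the stopping time is bounded only by the dimension.

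We extend this theorem to subspaces of every dimension, and we determine what optimal learning costs.

First, we let the random subspace \emph{deflate} the normal equation. The problem is solved exactly on a subspace derived from it, and KCGM treats the remainder. No penalty is introduced. The optimal rate then holds for every subspace, and the projection error affects only the stopping time (Theorem \ref{thm:main}). For a Gaussian sketch of dimension $m_0$ the stopping time is at most of order
\[
\min\Big\{1+(N/m_0)^{\frac1{2\gamma}},\ N^{\frac1{1+2\gamma}}\Big\}.
\]
The algorithm of \cite{LC} is a special case of ours. For it we obtain the second of these bounds, together with a better dependence on the confidence level.

Second, we prove a matching lower bound for all randomized algorithms that access the kernel matrix through products with vectors (Theorems \ref{thm:lower} and \ref{thm:minimax}). With $m$ products in $t$ rounds, where $t$ exceeds a constant, the optimal rate is attainable if and only if
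\[
m\,t^{2\gamma}\gtrsim N .
\]
In particular, the least possible number of products has order $N^{1/(1+2\gamma)}$, against the $N^{1\vee\zeta}$ used in \cite{LC}. For the Sobolev example of \cite{LC}, where $\zeta=\gamma=1/2$, this is $n^{1/6}$ in place of $n^{1/3}$.

Cost is measured in matrix--vector products throughout, in exact arithmetic. This is the relevant measure for dense sketches and for kernel matrices given through a multiplication routine. A single column of the kernel matrix, or a sketch based on a fast transform, is cheaper than a generic product, and we make no claim about the arithmetic cost of such schemes.

\paragraph{Related Works}
Learning rates for KCGM go back to Blanchard and Kr\"amer \cite{BK}, who build on the analysis of Nemirovskii and Hanke \cite{Nem,Hanke}. Linear regularization with random projections is studied in \cite{YPW,RCR,LC20}. Recently Wang and Wang \cite{WW} widened the range of optimality under an embedding assumption, a question we do not pursue. All these works on projections take the dimension at least proportional to the effective dimension.

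That eigenvalue decay speeds up conjugate gradients is classical for deterministic inverse problems \cite{NP,Hanke,EHN}; see also \cite{VY}. Our bound on the stopping time uses a comparison polynomial of the kind found there. Babii, Carrasco and Tsafack \cite{BCT} prove such a bound for functional regression without projections, for $\zeta\ge3/2$ and at the capacity-independent rate. Accelerated gradient methods reach the optimal rate after $N^{1/(2\gamma)}$ steps \cite{PR}.

Sketches have also served as preconditioners for ridge regression \cite{ACW,Falkon,FTU}. With projection error $\Lambda$, the condition number bound of \cite{FTU} leads to $\sqrt{\Lambda/\lambda}\,\log n$ steps. This is the closest earlier upper bound. Ours has no logarithm and holds for all $\zeta$, whereas ridge regression saturates at $\zeta=1$. Deflation is a standard device \cite{Nic,SYEG} and has been applied to ill-posed problems \cite{BR}. Improving a sketch by subspace iteration is also standard \cite{HMT}. What we add is that their combination preserves source conditions, with constants independent of the subspace.

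Lower bounds on the total number of matrix--vector products for problems of linear algebra appear in \cite{BHSW,Chewi}. From Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} we take the observation that the unexplored part of a Wishart matrix is again Wishart. We combine it with a supermartingale argument that accounts for rounds and products separately. We know of no earlier lower bound of this form for learning under source and capacity conditions.

\paragraph{Organization}
Section \ref{sec:alg} fixes notation and describes the algorithm. Section \ref{sec:main} states the assumptions and the results. Section \ref{sec:proof} contains the proofs.

\section{Learning with Conjugate Gradients, Projection and Deflation}\label{sec:alg}

\subsection{Notations and Auxiliary Operators}

We assume that $\|x\|\le\kappa$ almost surely, for some $\kappa\ge1$. Let $\rho_X$ be the law of $x$ and $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$. Define $\Sr:H\to L^2(\rho_X)$ by $\Sr\omega=\la\omega,\cdot\ra$, and let $\T=\Sr^*\Sr=\E[x\otimes x]$ and $\LK=\Sr\Sr^*$. The empirical counterparts are
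\[
\Sx\omega=n^{-1/2}(\la\omega,x_i\ra)_{i\le n}\in\R^n,\qquad \Tx=\Sx^*\Sx,\qquad \bK=\Sx\Sx^*=\tfrac1n[\la x_i,x_j\ra]_{i,j\le n}.
\]
We write $\by=n^{-1/2}(y_i)_{i\le n}$. For a positive semidefinite operator $A$ we write $A_\lambda=A+\lambda I$ and $A^0=I$. The Krylov space $\mathcal K_t(A,b)$ is the span of $b,Ab,\dots,A^{t-1}b$, with $\mathcal K_0(A,b)=\{0\}$.

Let $f_\rho(x)=\E[y|x]$, and let $f_H$ be its orthogonal projection onto the closure of $\ran(\Sr)$. For $0\le a\le1/2$ we measure the error of $\omega\in H$ by
\[
\mathrm{err}_a(\omega)=\|\LK^{-a}(\Sr\omega-f_H)\|_\rho .
\]
The excess risk is $\mathrm{err}_0(\omega)^2$.

\subsection{Kernel Conjugate Gradient Methods with Deflation}

The algorithm takes two closed subspaces $S_0\subseteq S\subseteq H$, with orthogonal projections $P_0$ and $P$. Both may depend on the sample. The space $S$ restricts the estimator, as in \cite{LC}, and $S_0$ is used for deflation. Put
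\[
\U=P\Tx P,\qquad b=P\Sx^*\by .
\]

\begin{alg}[Deflated KCGM]\label{alg}
Fix a level $\Lambda>0$, an integer $q\ge0$ and a threshold $\theta>0$.
\begin{enumerate}
\item Let $S_1$ be the span of the eigenvectors of $P_0\Tx P_0$ with eigenvalue at least $\Lambda$. Let $\Pi$ be the orthogonal projection onto $V=\U^qS_1$, and set
\[
E=(\Pi\U\Pi)^\dagger,\qquad \Ut=\U-\U E\U,\qquad \tilde b=b-\U Eb .
\]
\item For $t=0,1,2,\dots$ compute
\[
v_t=\argmin_{v\in\mathcal K_t(\Ut,\tilde b)}\|\Ut v-\tilde b\|,\qquad \omega_t=v_t+E(b-\U v_t).
\]
\item Stop at the first index $\hat t$ with $\|\U\omega_{\hat t}-b\|\le\theta$.
\end{enumerate}
\end{alg}

Note that $\U\omega_t-b=\Ut v_t-\tilde b$. For $S_0=\{0\}$ we have $E=0$, and Algorithm \ref{alg} is the projected KCGM of \cite{LC}. If also $S=H$, it is classical KCGM. The case of most interest here is the following.

\begin{Exa}[Deflation by a sketch]\label{ex}
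Let $S=H$ and $S_0=\ran(\Sx^*\bG^\top)$ with $\bG\in\R^{m_0\times n}$. For $v=\Sx^*\bG^\top z$ we have $\|v\|^2=z^\top\bG\bK\bG^\top z$ and $\la v,\Tx v\ra=\|\bK\bG^\top z\|^2$. Hence $\bK\bG^\top$ determines a matrix $\bC=\bG^\top\mathbf Z$, with at most $m_0$ columns, such that $S_1=\ran(\Sx^*\bC)$. A further $q$ block multiplications give $\bK^j\bC$ for $j\le q+1$.

Let $\bF$ be the orthogonal projection of $\R^n$ with kernel $\Sx V=\ran(\bK^{q+1}\bC)$. Then $\Sx E\Sx^*=I-\bF$, so that $\Ut=\Sx^*\bF\Sx$ and $\tilde b=\Sx^*\bF\by$. Therefore $v_t=\Sx^*\bc_t$, where $\bc_t$ is the classical KCGM iterate for the matrix $\bF\bK\bF$ and the outputs $\bF\by$, and
\[
\omega_t=\Sx^*\big(\bc_t+\bK^q\bC(\bK^{q+1}\bC)^\dagger(\by-\bK\bc_t)\big).
\]
The iterates and residual norms up to step $t$ are determined by the products of $\bK$ with $(\bF\bK\bF)^j\bF\by$, $0\le j\le t$. Altogether the algorithm uses at most $(q+1)m_0+\hat t+1$ products with $\bK$, in $q+\hat t+2$ rounds.
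\end{Exa}

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

Our assumptions are those of \cite{LC}.

\begin{as}\label{as1}
For some $M,Q,B>0$, we have $\E[|y|^l\,|\,x]\le\frac12l!M^{l-2}Q^2$ almost surely for all integers $l\ge2$, and $\E[(f_H(x)-f_\rho(x))^2\,x\otimes x]\preceq B^2\T$.
\end{as}

\begin{as}\label{as2}
For some $\zeta\ge0$ and $R>0$, we have $f_H=\LK^\zeta g_0$ with $\|g_0\|_\rho\le R$.
\end{as}

\begin{as}\label{as3}
For some $\gamma\in[0,1]$ and $c_\gamma>0$, we have $\N(u):=\tr(\T\T_u^{-1})\le c_\gamma u^{-\gamma}$ for all $u>0$.
\end{as}

For a confidence level $\delta\in(0,1/2]$ put
\begin{equation}\label{eq:lstar}
s=\frac n{\log(2/\delta)},\qquad
\lambda_\star=\begin{cases}s^{-1/(2\zeta+\gamma)},&2\zeta+\gamma>1,\\ (1\vee\log s^\gamma)/s,&2\zeta+\gamma\le1,\end{cases}
\qquad N_\star=\lambda_\star^{-\gamma}.
\end{equation}
We suppose that $\lambda_\star\le1$. The letters $c,C,C_1,C_2,\dots$ denote positive constants that depend only on $\kappa,M,Q,B,R,\zeta,\gamma,c_\gamma$ and on the numbers $q,C_0,\tau$ introduced below. They never depend on $n$, $\delta$, $\lambda$, $\Lambda$ or the subspaces.

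\subsection{General Results for Projection and Deflation}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as1}--\ref{as3} hold. Let $a\in[0,\zeta\wedge\frac12]$, let $q\ge(2\zeta-1)\vee0$ be an integer, and let $C_0\ge1$. Let $\tau$ be a sufficiently large constant and $\lambda\in[\lambda_\star,1]$. With probability at least $1-\delta$, the following holds simultaneously for all $S_0\subseteq S$ and all $\Lambda\ge\lambda$ such that
\begin{equation}\label{eq:cond}
\|(I-P)\T^{1/2}\|^2\le C_0\lambda^{\frac{(1\vee\zeta)-a}{1-a}},\qquad \|(I-P_0)\T^{1/2}\|^2\le C_0\Lambda .
\end{equation}
Algorithm \ref{alg} with $\theta=\tau\lambda^{\zeta+1/2}$ satisfies
\begin{equation}\label{eq:main}
\mathrm{err}_a(\omega_{\hat t})\le C\lambda^{\zeta-a}
\qquad\text{and}\qquad
\hat t\le C\min\Big\{\sqrt{\Lambda/\lambda},\ \lambda^{-\frac\gamma{1+2\gamma}}\Big\}.
\end{equation}
If $\zeta\ge1/2$ and $\omega_H$ is the minimal norm solution of $\Sr\omega=f_H$, then also $\|\T^{1/2-a}(\omega_{\hat t}-\omega_H)\|\le C\lambda^{\zeta-a}$.
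\end{thm}

The first condition in \eqref{eq:cond} is the projection condition of \cite{LC}. It is void for $S=H$. The second condition does not constrain $S_0$. It only says how to choose $\Lambda$, and $\Lambda=\kappa^2$ is always admissible. As in \cite{LC}, the threshold depends on the parameters of the problem.

\begin{rem}[Comparison with {\cite[Theorem 3.1]{LC}}]
Write $\ell=\log(2/\delta)$ and $\beta=\frac{(1\vee\zeta)-a}{1-a}$, and let $\lambda_n$ be the value of $\lambda_\star$ at $s=n$. The theorem of \cite{LC} concerns $S_0=\{0\}$. It assumes a projection error of order $\ell\lambda_n^\beta$, uses a threshold of order $\ell^{3/2}\lambda_n^{\zeta+1/2}$, and gives an error of order $\ell^{2-a}\lambda_n^{\zeta-a}$.

Take $\lambda=\lambda_n\ell^{3/(2\zeta+1)}$. Then $\lambda\ge\lambda_\star$ and $\lambda^\beta\ge\ell\lambda_n^\beta$, and our threshold is theirs. Provided $\lambda\le1$, Theorem \ref{thm:main} yields their conclusion with $\ell^{2-a}$ replaced by the smaller factor $\ell^{3(\zeta-a)/(2\zeta+1)}$, and it adds the bound on $\hat t$. (If $\lambda>1$, their bound is no better than a constant.) With $\lambda=\lambda_\star$, the exponent of $\ell$ is at most $1/2$.
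\end{rem}

In the next three corollaries, Assumptions \ref{as1}--\ref{as3} hold, $a,q,\tau$ are as in Theorem \ref{thm:main}, $S=H$, and $\theta=\tau\lambda_\star^{\zeta+1/2}$.

\subsection{Results for Randomized Sketches}

\begin{corollary}\label{cor:sketch}
Let $\gamma>0$, and let $\bG$ in Example \ref{ex} have independent $N(0,1/m_0)$ entries, independent of the sample. There is a constant $C_1$ such that, for every $m_0\ge C_1\log(2/\delta)$ and for $\Lambda=\lambda_\star\vee(C_1/m_0)^{1/\gamma}$, with probability at least $1-2\delta$,
\[
\mathrm{err}_a(\omega_{\hat t})\le C\lambda_\star^{\zeta-a},\qquad
\hat t\le C\min\Big\{1+(N_\star/m_0)^{\frac1{2\gamma}},\ N_\star^{\frac1{1+2\gamma}}\Big\}.
\]
\end{corollary}

Thus the sketch dimension need not grow with $n$. If it has order $N_\star$, a bounded number of iterations suffices for every $\zeta$.

\subsection{Results for Nystr\"om Sketches}

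\begin{corollary}\label{cor:nys}
Let $S_0=\mathrm{span}\{x_1,\dots,x_{m_0}\}$ for any $1\le m_0\le n$. Put $s_0=m_0/\log(2/\delta)$ and $\Lambda=\lambda_\star\vee\frac{1\vee\log s_0^\gamma}{s_0}$. Then \eqref{eq:main} holds with $\lambda=\lambda_\star$, with probability at least $1-2\delta$.
\end{corollary}

\subsection{Results for Classical Kernel Conjugate Gradient Methods}

\begin{corollary}\label{cor:classic}
Let $S_0=\{0\}$. With probability at least $1-\delta$, we have $\mathrm{err}_a(\omega_{\hat t})\le C\lambda_\star^{\zeta-a}$ and $\hat t\le CN_\star^{1/(1+2\gamma)}$.
\end{corollary}

\subsection{Optimality among All Algorithms}

For integers $1\le t\le m$, let $\mathcal A(t,m)$ be the following class of algorithms. An algorithm is given $y_1,\dots,y_n$ and may use internal randomness. In each of at most $t$ rounds it chooses finitely many vectors of $\R^n$, as measurable functions of all it has seen, and receives their products with $\bK$. It chooses at most $m$ vectors in total. Finally it returns some $\bc\in\R^n$, which defines the estimator $\hat\omega=\Sx^*\bc$. Its other computations are unrestricted.

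This model includes the sketched, plain Nystr\"om and classical methods of \cite{LC}, gradient descent and its accelerations, block Krylov methods, Nystr\"om preconditioning, and Example \ref{ex}.

Let $H$ be infinite-dimensional. Let $\mathcal M$ be the set of all $\rho$ that satisfy $\|x\|\le\kappa$ and Assumptions \ref{as1}--\ref{as3}, for fixed $\zeta\ge0$, $\gamma\in(0,1]$ and fixed $\kappa,M,Q,B,R,c_\gamma\ge1$. Let $a\in[0,\zeta\wedge\frac12]$.

\begin{thm}\label{thm:lower}
For every $n$, all $1\le t\le m$ and every algorithm in $\mathcal A(t,m)$, there is $\rho\in\mathcal M$, with $y=f_H(x)$ and $|y|\le1$ almost surely, such that with probability at least $1/2$,
\[
\mathrm{err}_a(\hat\omega)\ge c\,\big(t^{-2}m^{-1/\gamma}\big)^{\zeta-a}.
\]
\end{thm}

Let $\mathcal R_a(n,t,m)$ be the infimum of all $\varepsilon>0$ for which some algorithm in $\mathcal A(t,m)$ achieves $\mathbb P(\mathrm{err}_a(\hat\omega)>\varepsilon)\le1/16$ for every $\rho\in\mathcal M$.

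\begin{thm}\label{thm:minimax}
Let $2\zeta+\gamma>1$. There is a constant $t_0$ such that, for all $n\ge5$ and $t_0\le t\le m$,
\[
c\Big(n^{-\frac1{2\zeta+\gamma}}+t^{-2}m^{-\frac1\gamma}\Big)^{\zeta-a}\le\mathcal R_a(n,t,m)\le C\Big(n^{-\frac1{2\zeta+\gamma}}+t^{-2}m^{-\frac1\gamma}\Big)^{\zeta-a}.
\]
The upper bound is attained by Algorithm \ref{alg} with a Gaussian sketch.
\end{thm}

For $a<\zeta$ and $t\ge t_0$, the statistically optimal rate is therefore attainable exactly when $mt^{2\gamma}\gtrsim n^{\gamma/(2\zeta+\gamma)}$. By the count in Example \ref{ex}, it follows that for fixed $\delta$ the bounds of Corollaries \ref{cor:sketch} and \ref{cor:classic} give the correct worst-case order of $1+\hat t$. For fewer than $t_0$ rounds we claim only the lower bound.

\section{Proof}\label{sec:proof}

The upper bound rests on two inequalities for a linear equation $Av=b$ and a reference vector $w$:
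\begin{equation}\label{eq:two}
\|A_\lambda^{-1/2}(b-Aw)\|\le\epsilon,\qquad \sqrt\lambda\,\|(\lambda A_\lambda^{-1})^{r}w\|\le\epsilon .
\end{equation}
The first bounds the noise, and the second is an approximate source condition. Lemma \ref{lem:restrict} establishes them for the projected equation, with $\epsilon$ of order $\lambda^\zeta$. Lemma \ref{lem:defl} shows that deflation preserves them while it reduces the norm of the operator to order $\Lambda$. Lemma \ref{lem:cg} converts them into bounds on the error and on the stopping time. The lower bounds are proved separately in Subsection \ref{sec:lower}.

\subsection{Operator Inequalities}

We use the notation of Algorithm \ref{alg} and put $J=I-E\U$.

\begin{lemma}\label{lem:defl}
Suppose that $\|\U^{1/2}(I-P_0)\|^2\le c_0\Lambda$ and $0<\lambda\le\Lambda$. Put $\Lambda'=(c_0+1)\Lambda$. Then the following hold, with $C$ depending only on $c_0$ and $q$.
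\begin{enumerate}
\item[1)] $J\Pi=0$, $\ \Ut=\U J=J^*\U=J^*\U J$, $\ 0\preceq\Ut\preceq\U$, and $\|\Ut\|\le\Lambda'$.
\item[2)] $\|\U_\lambda^{1/2}E\U_\lambda^{1/2}\|\le2$ and $\|\U_\lambda^{1/2}J\Ut_\lambda^{-1/2}\|\le C$.
\item[3)] $\|\U_\lambda^{q/2}(I-\Pi)\Ut_\lambda^{-q/2}\|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove that $V$ satisfies a direct and an inverse estimate, in the sense of approximation theory. Let $P_1$ be the orthogonal projection onto $S_1$. Since $P_0\U P_0=P_0\Tx P_0$,
\[
\|\U^{1/2}(I-P_1)\|^2\le\|\U^{1/2}(I-P_0)\U^{1/2}\|+\|\U^{1/2}(P_0-P_1)\U^{1/2}\|\le\Lambda'.
\]
If $\U v\ne0$, the ratios $\varrho_j(v)=\la v,\U^{j+1}v\ra/\la v,\U^jv\ra$, $j=0,1,\dots$, are nondecreasing in $j$, by the Cauchy--Schwarz inequality.

Let $v\perp V$ with $\U v\neq0$. Then $\U^qv\perp S_1$, so $\varrho_{2q}(v)\le\Lambda'$, and all earlier ratios are at most $\Lambda'$ too. Hence
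\begin{equation}\label{eq:direct}
\|\U^{j/2}(I-\Pi)\|\le(\Lambda')^{j/2},\qquad j=0,\dots,2q+1.
\end{equation}
Next let $v=\U^qw$ with $0\ne w\in S_1$. Then $\varrho_j(w)\ge\varrho_0(w)\ge\Lambda$ for all $j$. This gives $\la v,\U v\ra\ge\Lambda\|v\|^2$. It also shows that for $j\le q$ we can write $v=\U^jw'$ with $\|w'\|\le\Lambda^{-j}\|v\|$. Thus $\Pi\U\Pi$ is invertible on $V$, and by duality
\begin{equation}\label{eq:inverse}
\|E\|\le\Lambda^{-1},\qquad \|\Pi h\|\le\Lambda^{-j}\|\U^jh\|\quad(h\in H,\ j=0,\dots,q).
\end{equation}

1) We have $E\U\Pi=\Pi$ and $E\U E=E$, which give the identities. The order relations follow from $\Ut=J^*\U J$ and $\U E\U\succeq0$. Since $\Ut\Pi=0$, we get $\Ut=(I-\Pi)\Ut(I-\Pi)\preceq(I-\Pi)\U(I-\Pi)$, and \eqref{eq:direct} bounds the norm.

2) The first norm equals $\|E^{1/2}\U_\lambda E^{1/2}\|=\|\Pi+\lambda E\|\le2$. Next, $J=J(I-\Pi)$ and $\|E\U^{1/2}\|^2=\|E\|$, so $\|J\|\le1+\sqrt{\Lambda'/\Lambda}$. The second bound now follows from $\|\U_\lambda^{1/2}Jv\|^2=\la v,\Ut v\ra+\lambda\|Jv\|^2$.

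3) For $q=0$ there is nothing to prove. Let $q\ge1$. We claim that
\begin{equation}\label{eq:stable}
\|\U^{j/2}(I-\Pi)h\|\le C\|\U^{j/2}h\|,\qquad h\in H,\ j=1,\dots,q.
\end{equation}
As $V\subseteq\ran(\U)$, the component of $h$ in $\ker\U$ affects neither side. We may therefore work in the finite-dimensional space $\ran(\U)$, where $\U$ is invertible, and bound $Y=\U^{j/2}(I-\Pi)\U^{-j/2}$.

Let $F$ be the spectral projection of $\U$ for $(0,\Lambda]$, and let $F^\perp=I-F$. By \eqref{eq:direct}, $\|YF^\perp\|\le(\Lambda'/\Lambda)^{j/2}$. By \eqref{eq:inverse},
\[
\|FYF\|\le1+\|F\U^{j/2}\|\,\|\Pi\U^{-j}\|\,\|\U^{j/2}F\|\le2 .
\]
The remaining block is $F^\perp YF=\U^{j/2}X\U^{-j/2}$, where $X=F^\perp(I-\Pi)F=-F^\perp\Pi F$. The first expression for $X$ and \eqref{eq:direct} give $\|\U^jX\|\le(\Lambda')^j$. The second expression and \eqref{eq:inverse} give $\|X\U^{-j}\|\le\Lambda^{-j}$. Now $\|F^\perp YF\|^2$ is the spectral radius of $\U^{-j/2}X^*\U^jX\U^{-j/2}$, which is similar to $(X\U^{-j})^*(\U^jX)$. It is therefore at most $(\Lambda'/\Lambda)^j$. This proves \eqref{eq:stable}.

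Let $v\perp V$. Since $Jv-v\in V$, we have $v=(I-\Pi)Jv$, and \eqref{eq:stable} gives $\|\U^{j/2}v\|\le C\|\U^{j/2}Jv\|$. For $j=1$ the last norm is $\|\Ut^{1/2}v\|$. For $j\ge2$ it is $\|\U^{j/2-1}\Ut v\|$, and $\Ut v$ is again orthogonal to $V$. Induction in steps of two yields $\|\U^{q/2}v\|\le C\|\Ut^{q/2}v\|$. Consequently
\[
\|\U_\lambda^{q/2}v\|^2\le2^q\big(\|\U^{q/2}v\|^2+\lambda^q\|v\|^2\big)\le C\|\Ut_\lambda^{q/2}v\|^2 .
\]
Since $I-\Pi$ commutes with $\Ut$, this proves 3).
\end{proof}

\subsection{Orthogonal Polynomials and the Stopping Rule}

Let $\nu_A(u)$ be the number of eigenvalues of $A$ that exceed $u$, counted with multiplicity. The next lemma puts the arguments of \cite{Nem,NP,Hanke} in the form we need.

\begin{lemma}\label{lem:cg}
Let $A\succeq0$ have finite rank, let $b\in\ran(A)$, and let $v_t$ minimize $\|Av-b\|$ over $\mathcal K_t(A,b)$. Suppose that \eqref{eq:two} holds with $r=k-1$ for an integer $k\ge2$. Let $\theta\ge2^{k+1}\epsilon\sqrt\lambda$, and let $\hat t$ be the first $t\ge0$ with $\|Av_t-b\|\le\theta$. Then, with $C$ depending only on $k$,
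\[
\|A_\lambda^{1/2}(v_{\hat t}-w)\|\le C\theta/\sqrt\lambda,\qquad
\hat t\le\nu_A(u)+k\sqrt{u/\lambda}\quad\text{for every }u>0 .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the spectral measure of $b$ for $A$. It is supported on finitely many points of $(0,\infty)$, say $n_0$ of them. Splitting $b=Aw+(b-Aw)$ and using \eqref{eq:two},
\begin{equation}\label{eq:eta}
\eta:=\Big(\int(1+\xi/\lambda)^{-2k}d\mu(\xi)\Big)^{1/2}=\|(\lambda A_\lambda^{-1})^kb\|\le2\epsilon\sqrt\lambda\le2^{-k}\theta .
\end{equation}
Put $u_0=\lambda/(2k)$. Then $\mu([0,u_0])\le\mathrm e\,\eta^2\le\theta^2/2$.

We have $b-Av_t=p_t(A)b$, where $p_t$ minimizes $\int p^2d\mu$ over the set $\mathcal P_t^0$ of polynomials of degree at most $t$ with $p(0)=1$. Denote the minimum by $r_t^2$. As $r_{n_0}=0$, we have $\hat t\le n_0$. For $1\le t\le n_0$, minimality says that $p_t$ is orthogonal in $L^2(\xi\,d\mu)$ to all polynomials of lower degree. Hence
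\begin{equation}\label{eq:orth}
r_t^2=\int p_t\,p\,d\mu\qquad\text{for all }p\in\mathcal P_t^0,
\end{equation}
which also holds for $t=0$. By the classical theory of orthogonal polynomials, $p_t$ has $t$ simple positive zeros $\xi_{1,t}<\dots<\xi_{t,t}$, and $\xi_{j,t}<\xi_{j,t-1}<\xi_{j+1,t}$ for $j<t$. Put $d_t=-p_t'(0)=\sum_j1/\xi_{j,t}$ and $d_0=0$.

\emph{Step 1: if $r_t>\theta$, then $d_t<1/u_0$.} Let $t\ge1$ and take $p=p_t/(1-\xi/\xi_{1,t})$ in \eqref{eq:orth}. The integrand is nonpositive for $\xi\ge\xi_{1,t}$. For $\xi<\xi_{1,t}$ it is at most $p_t(\xi)\le\mathrm e^{-d_t\xi}$. If $d_t\ge2k/\lambda$, we get $r_t^2\le\int\mathrm e^{-2k\xi/\lambda}d\mu\le\eta^2$, so $r_t\le\theta$.

\emph{Step 2: $d_{\hat t}\le3/u_0$.} Let $t=\hat t\ge1$. By interlacing, $p_{t-1}-p_t$ changes sign on each interval $(\xi_{j,t-1},\xi_{j+1,t})$ with $j<t$. It also vanishes at $0$. Therefore
\[
p_{t-1}(\xi)-p_t(\xi)=(d_t-d_{t-1})\,\xi\,h(\xi),
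\]
where $h\in\mathcal P^0_{t-1}$ has only real zeros. By Step 1 they all exceed $u_0$, since $\xi_{1,t-1}\ge1/d_{t-1}$ when $t\ge2$. Thus $0\le h\le1$ on $[0,u_0]$, and
\[
r_{t-1}^2\le\int h^2d\mu\le\frac{\theta^2}2+\frac1{u_0}\int\xi h^2d\mu .
\]
As $r_{t-1}>\theta$, this gives $\int\xi h^2d\mu\ge u_0r_{t-1}^2/2$. On the other hand, \eqref{eq:orth} with $p=h$ gives $r_{t-1}^2-r_t^2=(d_t-d_{t-1})\int\xi h^2d\mu$. Hence $d_t-d_{t-1}\le2/u_0$.

\emph{Step 3: the error.} Let $F$ be the spectral projection of $A$ for $[0,u_0/3]$. On this interval $0\le1-p_{\hat t}(\xi)\le d_{\hat t}\,\xi$, by Step 2. So $\|Fv_{\hat t}\|\le d_{\hat t}\|Fb\|\le6k\theta/\lambda$. By \eqref{eq:two}, $\|Fw\|\le\mathrm e^{1/6}\epsilon/\sqrt\lambda\le\theta/\lambda$. It follows that $\|FA_\lambda^{1/2}(v_{\hat t}-w)\|\le C\theta/\sqrt\lambda$. On the range of $I-F$ we have $A_\lambda\preceq(1+6k)A$. Hence
\[
\|(I-F)A_\lambda^{1/2}(v_{\hat t}-w)\|\le(1+6k)\|A_\lambda^{-1/2}A(v_{\hat t}-w)\|\le(1+6k)\big(\theta/\sqrt\lambda+\epsilon\big).
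\]

\emph{Step 4: the stopping time.} Let $D=\lceil\sqrt{u/\lambda}\,\rceil$. The formula $\phi(u\sin^2\vartheta)=\sin^2(D\vartheta)/(D\sin\vartheta)^2$ defines $\phi\in\mathcal P^0_{D-1}$. On $[0,u]$ it satisfies $0\le\phi(\xi)\le1\wedge(\lambda/\xi)\le2/(1+\xi/\lambda)$. Let
\[
p(\xi)=\phi(\xi)^k\prod_i(1-\xi/\xi_i),
\]
where $\xi_i$ runs over the eigenvalues of $A$ above $u$. This polynomial vanishes at those eigenvalues, and $|p|\le\phi^k$ on $[0,u]$. By \eqref{eq:eta}, $\|p(A)b\|\le2^k\eta\le\theta$. Hence $\hat t\le\deg p\le\nu_A(u)+k\sqrt{u/\lambda}$.
\end{proof}

\subsection{Deterministic Analysis}

Following \cite{LC}, we compare with the spectral cut-off $\omega^\lambda=\T^{-1}\mathbf 1_{[\lambda,\infty)}(\T)\Sr^*f_H$. By Assumption \ref{as2} and the singular value decomposition of $\Sr$, for $0\le a\le\zeta\wedge\frac12$ and $r\ge0$,
\begin{equation}\label{eq:cut}
\mathrm{err}_a(\omega^\lambda)\le R\lambda^{\zeta-a},\qquad \|\T^{-r}\omega^\lambda\|\le C\lambda^{(\zeta-\frac12-r)\wedge0}.
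\end{equation}
The sample enters through three estimates:
\begin{gather}
C_2^{-1}\T_\lambda\preceq\Txl\preceq C_2\T_\lambda,\label{eq:E1}\\
\|\T_\lambda^{-1/2}(\Sx^*\by-\Tx\omega^\lambda)\|\le C_2\lambda^\zeta,\label{eq:E2}\\
\|\Tx-\T\|\le C_2\lambda^\zeta.\label{eq:E3}
\end{gather}

\begin{lemma}\label{lem:restrict}
Let $\lambda\le1$ and $q\ge(2\zeta-1)\vee0$. Suppose that \eqref{eq:E1}--\eqref{eq:E3} hold and that $\Delta:=\|(I-P)\T^{1/2}\|^2\le C_0\lambda^{1\vee\zeta}$. Then \eqref{eq:two} holds for $A=\U$, $b=P\Sx^*\by$, $w=P\omega^\lambda$, $r=q/2$ and $\epsilon=C\lambda^\zeta$.
\end{lemma}

\begin{proof}
Since $P\Txl P\preceq\U_\lambda$, estimate \eqref{eq:E1} gives
\begin{equation}\label{eq:half}
\|\U_\lambda^{-1/2}P\T_\lambda^{1/2}\|\le C .
\end{equation}
Let $h=(I-P)\omega^\lambda$. By \eqref{eq:cut} with $r=1/2$, we have $\|h\|\le C\Delta^{1/2}\lambda^{(\zeta-1)\wedge0}$. Also $\|\T^{1/2}h\|\le\Delta^{1/2}\|h\|\le C\lambda^\zeta$.

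We have $b-\U w=P(\Sx^*\by-\Tx\omega^\lambda)+P\Tx h$. By \eqref{eq:half} and \eqref{eq:E2}, the first inequality in \eqref{eq:two} follows once $\|\T_\lambda^{-1/2}\Tx h\|\le C\lambda^\zeta$. For $\zeta\le1$, \eqref{eq:E1} bounds this norm by
\[
C\|\T_\lambda^{1/2}h\|\le C\big(\|\T^{1/2}h\|+\sqrt\lambda\|h\|\big)\le C\lambda^\zeta .
\]
For $\zeta>1$ we have $\|h\|\le C\sqrt\lambda$, and \eqref{eq:E3} bounds the norm by $\|\T^{1/2}h\|+C\lambda^{\zeta-1/2}\|h\|\le C\lambda^\zeta$.

For the second inequality put $Y=\lambda\U_\lambda^{-1}$. As $\|Y\|\le1$, we may take $q$ as small as allowed, so that $\zeta-\frac12\le q/2\le\zeta$. We show by induction that
\begin{equation}\label{eq:ind}
\|Y^rP\T^r\|\le C\lambda^r\qquad\text{for }r\in\{0,\tfrac12,1,\tfrac32,\dots\}\text{ with }r\le\zeta .
\end{equation}
The case $r=0$ is trivial, and the case $r=1/2$ follows from \eqref{eq:half}. For $r\ge1$, the identity $P\T=\U P+P(\T-\Tx)P+P\T(I-P)$ gives
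\[
\|Y^rP\T^r\|\le\lambda\|Y^{r-1}P\T^{r-1}\|+C\|\T-\Tx\|+C\sqrt\lambda\,\|\T^{1/2}(I-P)\T^{r-1}\| .
\]
The last norm is $\Delta^{1/2}\le C\sqrt\lambda$ if $r=1$, and it is at most $C\Delta\le C\lambda^\zeta$ if $r\ge3/2$. So each term is at most $C\lambda^r$, which proves \eqref{eq:ind}. Together with \eqref{eq:cut}, we obtain $\|Y^{q/2}w\|\le C\lambda^{q/2}\|\T^{-q/2}\omega^\lambda\|\le C\lambda^{\zeta-1/2}$.
\end{proof}

\subsection{Probabilistic Estimates}

We use two Bernstein inequalities for the mean $\bar X$ of $n$ independent copies of a centered variable $X$. Each holds with probability at least $1-\delta$, and $c'$ is an absolute constant.

If $X$ takes values in a separable Hilbert space and $\E\|X\|^l\le\frac12l!\Sigma^2L^{l-2}$ for all $l\ge2$, then \cite{PS}
\begin{equation}\label{eq:B1}
\|\bar X\|\le c'\Big(\Sigma\sqrt{\log(2/\delta)/n}+L\log(2/\delta)/n\Big).
\end{equation}
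If $X$ is a self-adjoint Hilbert--Schmidt operator with $\|X\|\le L$ and $\E X^2\preceq\mathcal V$ for a trace class operator $\mathcal V$, then \cite{Min,Tropp}
\begin{equation}\label{eq:B2}
\|\bar X\|\le c'\Big(\sqrt{\|\mathcal V\|\beta/n}+L\beta/n\Big),\qquad\beta=\log\frac{c'\tr\mathcal V}{\|\mathcal V\|\delta}.
\end{equation}

\begin{lemma}\label{lem:prob}
Under Assumptions \ref{as1}--\ref{as3}, let $\lambda\in[\lambda_\star,1]$. For a suitable $C_2\ge1$, each of \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:E3} holds with probability at least $1-\delta/3$.
\end{lemma}

\begin{proof}
The argument follows \cite{LC}, with a finer treatment of $\delta$. By \eqref{eq:lstar},
\begin{equation}\label{eq:s}
s\ge\lambda^{-1},\qquad s\ge\lambda^{-2\zeta-\gamma},\qquad s\ge\lambda^{-\zeta-1/2},\qquad s\lambda\ge c\,(1\vee\log s^\gamma).
\end{equation}
The third inequality follows from the first two.

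For $u\ge\lambda$ let $X=\T_u^{-1/2}(x\otimes x-\T)\T_u^{-1/2}$. We apply \eqref{eq:B2} at level $\delta/3$, with $L=\kappa^2/u$ and $\mathcal V=L(\T\T_u^{-1}+e\otimes e)$ for a unit vector $e$. Then $L\le\|\mathcal V\|\le2L$ and $\tr\mathcal V\le L(1+c_\gamma s^\gamma)$. Thus $\beta\le C\log(2/\delta)(1\vee\log s^\gamma)\le Cn\lambda$. If $u$ is a large constant multiple of $\lambda$, we get $\|\bar X\|\le1/2$. This means $\frac12\T_u\preceq\Tx+uI\preceq\frac32\T_u$, which implies \eqref{eq:E1}.

Next put $f=\Sr\omega^\lambda$, $\ell(x)=\|\T_\lambda^{-1/2}x\|^2$ and $Z=(y-f(x))\T_\lambda^{-1/2}x$. The vector in \eqref{eq:E2} is the sample mean of $Z$, and $\|\E Z\|=\|\T_\lambda^{-1/2}\Sr^*(f_H-f)\|\le R\lambda^\zeta$. We have $\ell\le\kappa^2/\lambda$, $\E\ell=\N(\lambda)$, $|f_\rho|\le Q$ and $|f|\le C(1+\lambda^{\zeta-1/2})$. Writing $f=(f-f_H)+(f_H-f_\rho)+f_\rho$ and using Assumption \ref{as1},
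\[
\E[f^2\ell]\le3\big(\kappa^2R^2\lambda^{2\zeta-1}+(B^2+Q^2)\N(\lambda)\big).
\]
Moreover
\[
\E\|Z-\E Z\|^l\le2^l\,\E\|Z\|^l\le4^l(\kappa/\sqrt\lambda)^{l-2}\,\E[(|y|^l+|f|^l)\ell].
\]
So \eqref{eq:B1} applies with $\Sigma^2=C(\lambda^{-\gamma}+\lambda^{2\zeta-1})$ and $L=C(\lambda^{-1/2}+\lambda^{\zeta-1})$. By \eqref{eq:s}, $\Sigma^2\le Cs\lambda^{2\zeta}$ and $L\le Cs\lambda^\zeta$. This proves \eqref{eq:E2}.

Finally, \eqref{eq:B1} in the space of Hilbert--Schmidt operators gives $\|\Tx-\T\|\le Cs^{-1/2}\le C\lambda^\zeta$.
\end{proof}

\subsection{Projection Errors}

The following is the usual range-finder estimate \cite{HMT}, expressed through the effective dimension.

\begin{lemma}\label{lem:sketch}
Let $S_0$ be given by the Gaussian sketch of Corollary \ref{cor:sketch}, and let $\Lambda\in[\lambda_\star,1]$. There are constants $C_1$ and $C$, independent of $C_0$ and $\tau$, with the following property. If $m_0\ge C_1(\Lambda^{-\gamma}\vee\log(2/\delta))$, then $\|(I-P_0)\T^{1/2}\|^2\le C\Lambda$ with probability at least $1-\delta$.
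\end{lemma}

\begin{proof}
The variable $\|\T_\Lambda^{-1/2}x\|^2$ has mean $\N(\Lambda)$ and is at most $\kappa^2/\Lambda\le\kappa^2s$. By \eqref{eq:B1}, its sample mean is at most $C\Lambda^{-\gamma}$ with probability at least $1-\delta/3$. Fix a sample for which this holds and for which \eqref{eq:E1} holds at level $\Lambda$. Then $\hat N:=\tr(\Tx(\Tx+\Lambda I)^{-1})\le C\Lambda^{-\gamma}$, so $\hat N\le m_0/32$ if $C_1$ is large.

Let $F$ be the spectral projection of $\bK$ for $(\Lambda,\infty)$, and let $Z=(I-F)\Sx$. Then $F$ has rank $k\le2\hat N$, while $\|Z\|^2\le\Lambda$ and $\|Z\|_{HS}^2\le2\Lambda\hat N$. Each of the standard Gaussian bounds
\[
\|\bG z\|\ge\big(\tfrac34-\sqrt{k/m_0}\big)\|z\|\ \ \text{for all }z\in\ran(F),\qquad
\|\bG Z\|\le\tfrac54\|Z\|+\|Z\|_{HS}/\sqrt{m_0}
\]
fails with probability at most $\mathrm e^{-m_0/32}\le\delta/6$; see \cite[Theorem II.13]{DS} and \cite[Propositions 10.1 and 10.3]{HMT}.

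If $v\perp S_0$ is a unit vector, then $\bG\Sx v=0$. Hence $\|F\Sx v\|\le2\|\bG Zv\|\le3\sqrt\Lambda$, and $\la v,\Tx v\ra\le10\Lambda$. By \eqref{eq:E1}, $\la v,\T v\ra\le11C_2\Lambda$.
\end{proof}

\subsection{Deriving the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event where \eqref{eq:E1}--\eqref{eq:E3} hold. It has probability at least $1-\delta$ and does not involve the subspaces. The exponent of $\lambda$ in \eqref{eq:cond} is at least $1\vee\zeta$, so Lemma \ref{lem:restrict} applies. Since $P(I-P_0)=(I-P_0)P$,
\[
\|\U^{1/2}(I-P_0)\|^2\le\|\Tx^{1/2}(I-P_0)\|^2\le C_2(C_0+1)\Lambda ,
\]
so Lemma \ref{lem:defl} applies as well.

\emph{Step 1: the deflated equation.} Let $w=P\omega^\lambda$ and $\tilde w=(I-\Pi)w$. As $b\in\ran(\U)$ and $\tilde b=J^*b$, we have $\tilde b\in\ran(\Ut)$ and $\tilde b-\Ut\tilde w=J^*(b-\U w)$. Taking adjoints in Parts 2) and 3) of Lemma \ref{lem:defl} and using Lemma \ref{lem:restrict},
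\begin{align*}
\|\Ut_\lambda^{-1/2}(\tilde b-\Ut\tilde w)\|&\le C\|\U_\lambda^{-1/2}(b-\U w)\|\le C\lambda^\zeta,\\
\sqrt\lambda\,\|(\lambda\Ut_\lambda^{-1})^{q/2}\tilde w\|&\le C\sqrt\lambda\,\|(\lambda\U_\lambda^{-1})^{q/2}w\|\le C\lambda^\zeta .
\end{align*}
These constants do not depend on $\tau$. For large $\tau$, Lemma \ref{lem:cg} therefore applies to $(\Ut,\tilde b,\tilde w)$ with $k=q+2$. It gives $\|\Ut_\lambda^{1/2}(v_{\hat t}-\tilde w)\|\le C\lambda^\zeta$.

\emph{Step 2: the error.} We have $\omega_{\hat t}-w=J(v_{\hat t}-\tilde w)+E(b-\U w)$, and this vector lies in $S$. By \eqref{eq:E1} and Part 2) of Lemma \ref{lem:defl},
\[
\|\T_\lambda^{1/2}(\omega_{\hat t}-w)\|\le C\|\U_\lambda^{1/2}(\omega_{\hat t}-w)\|\le C\lambda^\zeta .
\]
Hence $\|\T^{1/2-a}(\omega_{\hat t}-w)\|\le C\lambda^{\zeta-a}$.

For a unit vector $v\perp S$, Jensen's inequality gives $\la v,\T^{1-2a}v\ra\le\Delta^{1-2a}$. With \eqref{eq:cut} and \eqref{eq:cond}, this yields
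\[
\|\T^{1/2-a}(w-\omega^\lambda)\|\le C\Delta^{1-a}\lambda^{(\zeta-1)\wedge0}\le C\lambda^{\zeta-a}.
\]
Since $\|\LK^{-a}\Sr v\|_\rho\le\|\T^{1/2-a}v\|$ for all $v$, the error bound follows from \eqref{eq:cut}. For $\zeta\ge1/2$ we also have $\|\T^{1/2-a}(\omega^\lambda-\omega_H)\|\le R\lambda^{\zeta-a}$, which gives the last claim of the theorem.

\emph{Step 3: the stopping time.} As $\nu_{\Ut}(\Lambda')=0$, Lemma \ref{lem:cg} gives $\hat t\le C\sqrt{\Lambda/\lambda}$. Now let $u_1=\lambda^{1/(1+2\gamma)}\ge\lambda$. We have $\Ut\preceq P\Tx P$ and $\Tx\preceq C_2(\T+u_1I)$. By the min-max principle,
\[
\nu_{\Ut}(2C_2u_1)\le\nu_{\T}(u_1)\le2\N(u_1)\le2c_\gamma u_1^{-\gamma}.
\]
Lemma \ref{lem:cg} with $u=2C_2u_1$ gives $\hat t\le C(u_1^{-\gamma}+\sqrt{u_1/\lambda})\le C\lambda^{-\gamma/(1+2\gamma)}$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:sketch}--\ref{cor:classic}]
Only the second condition in \eqref{eq:cond} needs checking. For Corollary \ref{cor:sketch} it is Lemma \ref{lem:sketch}. For Corollary \ref{cor:classic} take $\Lambda=\kappa^2$.

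In Corollary \ref{cor:nys} the condition is trivial if $\Lambda>1$. Otherwise we apply Lemma \ref{lem:prob} to the first $m_0$ points with $\zeta=0$, which is allowed because $\|f_H\|_\rho\le Q$. This gives \eqref{eq:E1} at level $\Lambda$ for their empirical covariance operator. That operator vanishes on $S_0^\perp$, so $\|(I-P_0)\T^{1/2}\|^2\le C\Lambda$.
\end{proof}

\subsection{Deriving the Lower Bounds}\label{sec:lower}

Write $\mathcal W(D,D')$ for the law of $AA^\top$, where $A\in\R^{D\times D'}$ has independent standard Gaussian entries and $D'\ge D$. Partition $W\sim\mathcal W(D,D')$ into blocks, with $W_{11}$ of size $k<D$. We use the following facts \cite[Section 3.2]{Muir}.
\begin{itemize}
\item $W_{11}\sim\mathcal W(k,D')$, and $\E W_{11}^{-1}=I/(D'-k-1)$ if $D'>k+1$.
\item Given $W_{11}$, the rows of $W_{21}$ are independent $N(0,W_{11})$ vectors.
\item $W_{22}-W_{21}W_{11}^{-1}W_{12}$ has law $\mathcal W(D-k,D'-k)$ and is independent of $(W_{11},W_{21})$.
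\end{itemize}
The next lemma shows that each round recovers only a small part of the solution of a Gaussian linear system, however the products are divided among the rounds.

\begin{lemma}\label{lem:wishart}
Let $A\in\R^{d\times(d+p)}$ be standard Gaussian with $p\ge1$. Let $W=AA^\top$ and $h=A^\dagger e_1$. Let $\{0\}=X_0\subseteq X_1\subseteq\dots\subseteq X_r$ be random subspaces of $\R^d$ with $\dim X_r\le d/2$. Let $\mathcal F_j$ be generated by $X_0,\dots,X_j$ and the restriction of $W$ to $X_j$, and suppose that $X_{j+1}$ is $\mathcal F_j$-measurable. Then the orthogonal projection $\Pi_r$ onto $A^\top X_r$ satisfies
\[
\E\|\Pi_rh\|^2\le2r/d .
\]
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the orthogonal projection onto $A^\top X_j$, and put
\[
W^{(j)}=A(I-\Pi_j)A^\top,\qquad \psi_j=A(I-\Pi_j)h .
\]
Let the columns of $O$ be a basis of $X_j$. Since $Ah=e_1$,
\[
W-W^{(j)}=WO(O^\top WO)^{-1}O^\top W,\qquad \psi_j=e_1-WO(O^\top WO)^{-1}O^\top e_1 .
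\]
Both are $\mathcal F_j$-measurable. Also $W^{(j)}$ vanishes on $X_j$, and $\psi_j\perp X_j$.

We show by induction that, given $\mathcal F_j$, the restriction of $W^{(j)}$ to $X_j^\perp$ has law $\mathcal W(D,D+p)$, where $D=d-\dim X_j$. This holds for $j=0$. Assume it for $j$, and let $k=\dim X_{j+1}-\dim X_j$. If $k=0$, nothing changes in this round. Otherwise choose an $\mathcal F_j$-measurable orthonormal basis of $X_j^\perp$ whose first $k$ vectors span $X_{j+1}\cap X_j^\perp$, and let these $k$ vectors be the columns of $Z$. In this basis, partition $W^{(j)}$ into blocks $W_{il}$ and write $\psi_j=(\psi',\psi'')$. By orthogonal invariance the three facts above apply.

The operator $\Pi_{j+1}-\Pi_j$ projects onto the range of $Y=(I-\Pi_j)A^\top Z$. We have $Y^\top Y=W_{11}$, $Y^\top h=\psi'$ and $AY=W^{(j)}Z$. Therefore
\[
\|(\Pi_{j+1}-\Pi_j)h\|^2=\la\psi',W_{11}^{-1}\psi'\ra,\qquad \psi_{j+1}=\big(0,\ \psi''-W_{21}W_{11}^{-1}\psi'\big),
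\]
and $W^{(j+1)}$ equals $W_{22}-W_{21}W_{11}^{-1}W_{12}$ on $X_{j+1}^\perp$. Passing from $\mathcal F_j$ to $\mathcal F_{j+1}$ reveals exactly $(W_{11},W_{21})$. The third fact now completes the induction.

Since $D-k\ge d/2$ and $p\ge1$, the first two facts give
\begin{align*}
\E\big[\|(\Pi_{j+1}-\Pi_j)h\|^2\,\big|\,\mathcal F_j\big]&=\frac{\|\psi'\|^2}{D-k+p-1}\le\frac2d\|\psi_j\|^2,\\
\E\big[\|\psi_{j+1}\|^2\,\big|\,\mathcal F_j\big]&=\|\psi''\|^2+\frac{D-k}{D-k+p-1}\|\psi'\|^2\le\|\psi_j\|^2 .
\end{align*}
Thus $\|\psi_j\|^2$ is a supermartingale that starts at $1$. The increments $(\Pi_{j+1}-\Pi_j)h$ are mutually orthogonal, and summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $r=t+1$, $p=\lceil m/t\rceil+1$ and $d=600\,rp$. Then $p\ge2$, $m+1\le d/2$ and $d\le3600\,m$. Identify $\R^{d+p}$ with a subspace of $H$, and define
\[
\Gamma=\mathrm{diag}\big(\sqrt{p/d},1,\dots,1\big)\in\R^{d\times d},\qquad \sigma^2=\frac{d^{-1-1/\gamma}}{900},\qquad \lambda_0=\frac{\sigma^2p^2}{45^2\,d}.
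\]
Note that $c\,t^{-2}m^{-1/\gamma}\le\lambda_0\le1$. For $A\in\R^{d\times(d+p)}$ of rank $d$, let $\rho_A$ be the law of
\[
x=\sigma A^\top\Gamma z,\qquad y=\lambda_0^\zeta z_1,\qquad z\text{ uniform on }\{-1,1\}^d .
\]
With $h=A^\dagger e_1$ and $\omega_H=\lambda_0^\zeta\sigma^{-1}\sqrt{d/p}\;h$, we have $y=\la\omega_H,x\ra$. Hence $y=f_H(x)=f_\rho(x)$ and $|y|\le1$, and Assumption \ref{as1} holds.

\emph{Step 1: reduction to Lemma \ref{lem:wishart}.} Draw $A$ standard Gaussian. Let $\mathbf Z\in\R^{n\times d}$ have as rows the sign vectors of the $n$ sample points. Condition on $\mathbf Z$ and on the internal randomness of the algorithm, both of which are independent of $A$. The outputs $y_i$ are then fixed, and
\[
\bK=\frac{\sigma^2}n\,\mathbf Z\Gamma W\Gamma\mathbf Z^\top,\qquad \Sx^*\bc=\frac\sigma{\sqrt n}A^\top\Gamma\mathbf Z^\top\bc .
\]
For $j\le t$, let $X_j$ be spanned by the vectors $\Gamma\mathbf Z^\top\mathbf u$, where $\mathbf u$ runs over the queries of the first $j$ rounds. Let $X_r$ be spanned by $X_t$ and $\Gamma\mathbf Z^\top\bc$, where $\bc$ is the returned vector. The restriction of $W$ to $X_j$ determines the answers of the first $j$ rounds. So Lemma \ref{lem:wishart} applies, and $\hat\omega\in A^\top X_r$.

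\emph{Step 2: choice of $A$.} The variable $\|h\|^{-2}=1/(W^{-1})_{11}$ is a scalar Schur complement, so it has law $\chi^2_{p+1}$. Hence $\E\|h\|^{-2}\le3p/2$ and $\E\|h\|^2\le2/p$. By \cite[Propositions 10.1 and 10.2]{HMT},
\[
\E\|A\|\le\sqrt d+\sqrt{d+p}\le3\sqrt d,\qquad \E\|A^\dagger\|\le\mathrm e\sqrt{d+p}/p\le4\sqrt d/p .
\]
Apply Markov's inequality at level $1/10$ to these four variables and to $\|\Pi_rh\|^2$. With probability at least $1/2$ we have both
\begin{equation}\label{eq:goodA}
\|A\|\le30\sqrt d,\qquad \|A^\dagger\|\le\frac{40\sqrt d}p,\qquad \frac1{15p}\le\|h\|^2\le\frac{20}p
\end{equation}
and $\|\Pi_rh\|^2\le20r/d=1/(30p)$. By Fubini's theorem there is a fixed $A$ of rank $d$ satisfying \eqref{eq:goodA} for which, with probability at least $1/2$ over the sample and the algorithm,
\begin{equation}\label{eq:dist}
\mathrm{dist}(h,A^\top X_r)^2=\|h\|^2-\|\Pi_rh\|^2\ge\frac1{30p}.
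\end{equation}

\emph{Step 3: $\rho_A\in\mathcal M$.} By \eqref{eq:goodA}, $\|x\|^2\le900\,\sigma^2d^2=d^{1-1/\gamma}\le1$. The operator $\T=\sigma^2A^\top\Gamma^2A$ has rank $d$ and norm at most $d^{-1/\gamma}$. So $\N(u)\le d(\|\T\|/u)^\gamma\le u^{-\gamma}$. Further,
\[
\|(\Gamma A)^\dagger\|=\|A^\dagger\Gamma^{-1}\|\le\|A^\dagger\|+\sqrt{d/p}\,\|h\|\le45\sqrt d/p .
\]
Thus every nonzero eigenvalue of $\T$ is at least $\lambda_0$. As $\|f_H\|_\rho=\lambda_0^\zeta$, Assumption \ref{as2} holds with $R=1$.

\emph{Step 4: the error.} Both $\hat\omega$ and $\omega_H$ lie in $\ran(\T)$. On the event \eqref{eq:dist},
\[
\mathrm{err}_a(\hat\omega)\ge\lambda_0^{1/2-a}\|\hat\omega-\omega_H\|\ge\lambda_0^{\zeta-a}\cdot\frac{\sqrt{\lambda_0}}\sigma\sqrt{\frac dp}\cdot\frac1{\sqrt{30p}}=\frac{\lambda_0^{\zeta-a}}{45\sqrt{30}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
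\emph{Lower bound.} Given Theorem \ref{thm:lower}, it remains to prove the statistical lower bound. This is standard (compare \cite{CDV}), and we include the argument for the class $\mathcal M$.

Let $\lambda=n^{-1/(2\zeta+\gamma)}$ and $N=\lfloor\lambda^{-\gamma}\rfloor$. Let $x=\sqrt{N\lambda}\,e_i$, where $e_1,\dots,e_N$ are orthonormal and $i$ is uniform. Given $i$, let $y\in\{-1,1\}$ have mean $\varsigma_i\lambda^\zeta/4$, where $\varsigma\in\{-1,1\}^N$. The nonzero eigenvalues of $\T$ all equal $\lambda$, and these distributions lie in $\mathcal M$.

Flipping one sign changes the law of the sample by Kullback--Leibler divergence at most $n\lambda^{2\zeta}/(4N)\le1/2$, hence by total variation at most $1/2$. Estimate $\varsigma_i$ by the sign of $\la\hat\omega,e_i\ra$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, for some $\varsigma$ the expected fraction of wrong signs is at least $1/4$. The fraction is then at least $1/8$ with probability at least $1/8$. On that event, $\mathrm{err}_a(\hat\omega)^2\ge\lambda^{2\zeta-2a}/128$.

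\emph{Upper bound.} Let $\delta=1/32$, let $q$ be the smallest admissible integer, and use Example \ref{ex} with a Gaussian sketch of dimension $m_0=\lfloor m/(2q+2)\rfloor$. Put
\[
\lambda=\lambda_\star\vee C_4t^{-2}m^{-1/\gamma},\qquad \Lambda=\lambda\vee C_3m^{-1/\gamma}.
\]
We choose $C_3$, then $C_4$, then $t_0$ sufficiently large. Then $\lambda\le\Lambda\le1$, and $m_0$ satisfies the hypothesis of Lemma \ref{lem:sketch}. By Theorem \ref{thm:main}, with probability at least $15/16$ we have $\mathrm{err}_a(\omega_{\hat t})\le C\lambda^{\zeta-a}$ and
\[
\hat t\le C\sqrt{\Lambda/\lambda}\le C\big(1+t\sqrt{C_3/C_4}\big)\le t/4 .
\]
We halt after $\lfloor t/4\rfloor$ iterations in any case. The algorithm then uses at most $q+2+t/4\le t$ rounds and at most $m/2+t/4+1\le m$ products. So it belongs to $\mathcal A(t,m)$.
\end{proof}

\end{document}
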